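# Learning Disjunctions with Mistakes and "I Don't Know"s: Polylogarithmic Time and the Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner for a disjunction of $n$ variables answers each query with "true", "false", or "I don't know", and then sees the label. Demaine and Zadimoghaddam gave a learner with $O(n\frac{\log\log n}{\log n})$ mistakes, $O(n^2\log\log n)$ "I don't know"s, and $\tilde O(n^3)$ time per query. We obtain the same order of mistakes with $O(n^{1+\varepsilon})$ "I don't know"s and only $O(\log^4 n)$ worst-case time beyond reading the query. More generally, for every $k$, our algorithm makes at most $n/k$ mistakes, says "I don't know" $k^{O(k)}n$ times, and spends $O(k^4\log k)$ extra time per query. A deterministic version spends $O(3^k)$ extra time.

We also study the best exponent achievable in polynomial time. If at most $n/k^c$ variables are relevant, where $0\le c<1$, then $k^{(1-c+o(1))k}n$ "I don't know"s suffice for $n/k$ mistakes. Assuming the planted satisfiability conjecture of Feldman, Perkins, and Vempala, this many are necessary for large constant $k$, including the coefficient $1-c$.

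## 1 Introduction

**Counting mistakes.** In Littlestone's mistake bound model [Lit88], a learner predicts the labels of an adversarial sequence of inputs and pays for each wrong prediction. Disjunctions of $n$ variables require $n$ mistakes in this model. When only $r\le n/2$ variables are relevant, a suitably tuned WINNOW makes $O(r\log(n/r))$ mistakes. WINNOW is also fast: it processes an input in time proportional to the number of variables set to True.

**Allowing "I don't know"s.** Sayedi, Zadimoghaddam, and Blum [SZB10] let the learner answer "I don't know" ($\perp$), combining Littlestone's model with the KWIK model [LLW08]. Their majority algorithm makes $n/k$ mistakes with $O(2^kn)$ $\perp$ answers, but its running time is exponential in $n$.

Demaine and Zadimoghaddam [DZ13] gave two efficient algorithms. The first is combinatorial, and both its number of $\perp$ answers and its running time are doubly exponential in $k$. The second makes $O(n\frac{\log\log n}{\log n})$ mistakes by sampling from an $n$-dimensional polytope, with a stated time of $\tilde O(n^3)$ per query. They also proved that $\Omega(n/\log n)$ mistakes are unavoidable with polynomially many $\perp$ answers. They asked how small the three costs can be simultaneously, with $O(n)$ as the goal for the time per query. We know of no later published improvement for disjunctions.

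| Algorithm | Mistakes | "I don't know"s | Time per query $Q$ |
|---|---|---|---|
| [SZB10], majority | $n/k$ | $O(2^kn)$ | $2^{\Theta(n)}$ |
| [DZ13, Theorem 3.1] | $n/k$ | $k^{2^{O(k)}}n$ | $k^{2^{O(k)}}n$ |
| [DZ13, Theorem 4.1] | $O(n\frac{\log\log n}{\log n})$ | $O(n^2\log\log n)$ | $\tilde O(n^3)$ |
| Algorithm 1, deterministic | $n/k$ | $k^{O(k)}n$ | $O(\lvert Q\rvert+3^k)$ |
| Algorithm 1, randomized | $n/k$ | $k^{O(k)}n$ | $O(\lvert Q\rvert+k^4\log k)$ |
| Algorithm 1, randomized | $O(n\frac{\log\log n}{\log n})$ | $O(n^{1+\varepsilon})$ | $O(\lvert Q\rvert+\log^4 n)$ |
| Algorithm 2, $r\le n/k^c$ | $n/k$ | $k^{(1-c+o(1))k}n$ | $\mathrm{poly}(n,k^k)$ |
| Algorithm 2, $r\le n/\ln n$ | $O(n/\log n)$ | $O(n^{1+\varepsilon})$ | $\mathrm{poly}(n)$ |

Table 1: Earlier and new bounds. Here $|Q|$ is the number of True variables in the query, $r$ is the number of relevant variables, and $\varepsilon>0$ and $0\le c<1$ are constants.

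**Our results.** Our main result, in Section 3, is an algorithm whose time beyond reading the query does not depend on $n$. For $n/k$ mistakes, this time drops from $k^{2^{O(k)}}n$ in the first algorithm of [DZ13] to a polynomial in $k$. At the mistake bound of their second algorithm, it drops from $\tilde O(n^3)$ to $O(\log^4n)$. At that mistake bound, even our deterministic version meets their goal of $O(n)$ time.

In Section 4, we show how the trade-off improves when there are fewer relevant variables. In particular, $O(n/\log n)$ mistakes are achievable in polynomial time when $r\le n/\ln n$. At $r=n/\ln n$, the bounds for WINNOW and for [DZ13] are both larger by a factor of order $\log\log n$.

In Section 5, we show that the exponent $(1-c+o(1))k$ of Section 4 is optimal for polynomial-time learners and large constant $k$. The case $c=0$ covers all disjunctions. This result rests on a conjecture from [FPV15]; the algorithmic results are unconditional.

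**Techniques.** Algorithm 1 starts from the critical subsets of [DZ13]. It stores small sets known to be True, and predicts True when the query contains a set lying in many stored sets. A mistake then yields many smaller True sets. We give a set $E$ weight $p^{|E|}$, as in the hypergraph container algorithm of Campos and Samotij [CS24], and we control overlaps with convex prices, as in online packing [AAP93]. The main new step is to let the admissible price grow slightly as sets get smaller. This makes each mistake increase a single bounded potential, using only local changes. All updates together take $k^{O(k)}n$ time.

To avoid examining all $2^k$ subsets of a query, we hash variables to a few colors and tabulate the answers, in the spirit of [Blo70, AYZ95]. This test has false positives. We prove that a query that is likely to pass it is as informative, up to a constant factor, as one that contains a critical set.

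Algorithm 2 modifies the polytope method of [DZ13]: it uses an exponential measure, and it removes irrelevant variables from the constraints. The hardness proof plants a small hidden set of relevant variables that explains almost all True queries of a phase. The learner cannot detect this set, and its small size lets the adversary run many phases.

## 2 Model

Let $X$ be the set of $n$ variables. As in [DZ13], we consider monotone disjunctions; negations can be handled by doubling $n$. The target is given by a set $R\subseteq X$ of $r$ relevant variables. A query is a set $Q\subseteq X$, and its label is True exactly when $Q\cap R\ne\emptyset$. The learner answers True, False, or $\perp$, and then receives the label.

Our upper bounds hold for arbitrarily long sequences, chosen by an adaptive adversary who sees the learner's past random choices. Our lower bound uses an oblivious adversary.

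A query is presented as a list of its elements. If it is presented as an $n$-bit vector, replace $|Q|$ by $n$ in the time bounds. In Section 3 we use a RAM whose words can hold a memory address. Addresses have $O(\log n+k\log k)$ bits, which is $O(\log n)$ whenever $k^k$ is polynomial in $n$.

Both algorithms keep a set $P^-$ of variables known to be irrelevant. Replacing $Q$ by $Q\setminus P^-$ does not change its label.

## 3 Algorithm based on Priced Subsets

**Theorem 3.1.** *For every integer $k\ge2$, Algorithm 1 gives at most $k^{O(k)}n$ $\perp$ answers. It has two versions.*

1. *The deterministic version makes at most $n/k$ mistakes and takes $O(|Q|+3^k)$ worst-case time per query.*
2. *The randomized version makes at most $n/k$ mistakes with probability at least $1-2^{-k^2}$ and takes $O(|Q|+k^4\log k)$ worst-case time per query.*

*The time bounds include initialization and all updates.*

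**Corollary 3.1.** *For every constant $\varepsilon>0$, disjunctions can be learned with $O(n\frac{\log\log n}{\log n})$ mistakes and $O(n^{1+\varepsilon})$ $\perp$ answers. The time per query is $O(|Q|+\log^4n)$ with failure probability $n^{-\omega(1)}$, or $O(|Q|)+n^{o(1)}$ deterministically.*

*Proof.* Take $k=\lfloor b\log n/\log\log n\rfloor$ for a sufficiently small constant $b=b(\varepsilon)>0$. □

### 3.1 Overview

**Parameters.** Define
$$p=2^{-18}k^{-5},\qquad D=8k^2,\qquad \alpha=1+\frac1{4k},\qquad y(x)=(1+x/D)^k,$$
and let $a_j=4^k\alpha^{4(k-j)}$ for $1\le j\le k$. Since $\alpha^{4k}\le e$,
$$4^k\le a_j,\qquad \alpha^3a_j\le3\cdot4^k,\qquad a_{j-1}=\alpha^4a_j. \tag{1}$$
For $x\ge0$ and $0\le t\le1$,
$$y(x+t)\le e^{tk/D}y(x)\le\Big(1+\frac t{4k}\Big)y(x)\le\alpha\, y(x). \tag{2}$$

**Maintained information.** The algorithm stores a multiset $H$, initially empty, of True sets of size at most $k$. The *weight* of a set $E$ is $p^{|E|}$. Define the *load* of a nonempty set $T$ and the *price* of a set $E$ by
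$$\lambda(T)=\sum_{E\in H:\,E\supseteq T}p^{|E|-|T|},\qquad \pi(E)=\sum_{\emptyset\ne T\subseteq E}y(\lambda(T)).$$
Sums over $H$ count multiplicities. Call $T$ *critical* if $\lambda(T)\ge D$. Call $E$ *cheap* if $\pi(E)\le a_{|E|}$, and *expensive* if $\pi(E)>\alpha^3a_{|E|}$.

Each variable $v$ also has a *filter*, which accepts or rejects sets $Q\ni v$ of size at most $k$. The filter always accepts if there is a critical set $S$ with $v\in S\subseteq Q$. The two versions of the algorithm differ only in their filters, which we describe in Section 3.2.

> **Algorithm 1** (answering a query $Q$)
>
> 1. If initialization or an update is unfinished, execute one more step of it, return $\perp$, and ignore the label.
> 2. Replace $Q$ by $Q\setminus P^-$. If $Q$ is empty, return False.
> 3. If $|Q|>k$, return True.
> 4. If the filter of some $v\in Q$ accepts $Q$, return True. If the label is then False, start the update SHRINK($Q$).
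> 5. Otherwise return $\perp$. If the label is then True, start the update STORE($Q$).
>
> After a False label in Steps 3–5, add the variables of $Q$ to $P^-$.

**Updates.** STORE($Q$) inserts one copy of $Q$ into $H$. SHRINK($Q$) first lists the stored sets that meet $Q$. For each listed set $E$, it inserts copies of $E\setminus Q$ for as long as $E\setminus Q$ is cheap.

Both updates end with the same cleanup. We pass once over the stored copies that meet a newly inserted set, and evict each copy that is expensive when we reach it. We then rebuild the filter of every variable that belongs to an inserted or evicted set.

**Invariants.** Three properties hold throughout.

- *Every stored set is True.* In SHRINK, $E$ meets $R$ and $Q$ does not, so $E\setminus Q$ meets $R$.
- *Every inserted set is cheap when inserted.* In SHRINK this holds by definition. In STORE, $Q$ has no critical subset, so $\pi(Q)\le2^ky(D)=4^k\le a_{|Q|}$.
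- *Between updates, no stored set is expensive.* An insertion raises only the prices of sets that meet the inserted set, and an eviction raises no price.

### 3.2 Implementation Details

We keep $P^-$ as a bit array. For each variable $v$, we keep the list $H_v$ of stored copies containing $v$. By Lemma 3.2 below, this list has length at most
$$\Delta=6Dp^{1-k}=k^{O(k)}.$$
Let $N(v)$ consist of $v$ and all variables appearing in $H_v$, so $|N(v)|\le k\Delta$. The critical sets containing $v$ are determined by $H_v$. They are subsets of $N(v)$, and there are at most $2^k\Delta$ of them.

**The deterministic filter.** Store the critical sets containing $v$ in a sorted list. Look up every subset of $Q$ by binary search, and accept if one is found.

**The randomized filter.** Let $K$ be the least power of two with $K\ge k^2/p$. Say that a coloring $h:N(v)\to\{1,\dots,K\}$ *passes* $Q$ if some critical set $S\ni v$ satisfies
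$$h(S)\subseteq h(Q\cap N(v)).$$
Let $m$ be the least integer with
$$2^m\ge3k^2\,2^{k^2}(k\Delta/p)^k, \tag{3}$$
so that $m=O(k^2\log k)$. Each time we build the filter, we draw $m$ fresh independent uniform colorings. The filter accepts $Q$ if all of them pass $Q$.

Whether $h$ passes $Q$ depends only on the colors in $h(Q\cap N(v))$. For each coloring, we therefore tabulate the answer for all $K^k$ sequences of $k$ colors. Shorter sequences are padded by repeating $h(v)$. We store $N(v)$ as a sorted array, with the $m$ colors of each element.

**Lemma 3.1.** *Initialization and all updates together take $k^{O(k)}n$ steps, and they build at most $p^{-k}n$ filters. Each query takes the time stated in Theorem 3.1.*

*Proof.* We use Lemmas 3.2 and 3.3, whose proofs rely only on the invariants. Every inserted set has weight at least $p^k$. By Lemma 3.3, the number $I$ of insertions is therefore at most $p^{-k}n/(450k^2)$. There are at most $I$ evictions, and hence at most $n+2kI\le p^{-k}n$ filter constructions. There are at most $I$ calls to STORE. There are at most $n$ calls to SHRINK, because each one comes with an increase of $P^-$.

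A load can be computed by scanning one list $H_v$, and a price requires fewer than $2^k$ loads. All numbers involved are rationals with $k^{O(1)}$ bits. Each call to SHRINK lists at most $k\Delta$ copies, and each insertion causes at most $k\Delta$ checks during cleanup. A filter can be built by brute force in $k^{O(k)}$ steps. The total work is therefore $k^{O(k)}n$.

A query takes $O(|Q|+1)$ time apart from at most $k$ filter evaluations. A deterministic filter takes $2^kk^{O(1)}$ time, for a total of $O(3^k)$. A randomized filter locates the elements of $Q$ in $N(v)$ in $O(k^2\log k)$ time, and then makes $m$ table lookups in $O(k)$ time each. The total is $O(k^4\log k)$. □

### 3.3 Analysis

We first bound the loads, and then the total weight that the algorithm can ever insert.

**Lemma 3.2.** *At all times, $\lambda(T)\le6D$ for every nonempty $T$. Consequently, $|H_v|\le\Delta$ for every $v$.*

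*Proof.* The load of $T$ increases only when a cheap set $E\supseteq T$ is inserted, and then by at most 1. By (1) and (2), after this insertion
$$y(\lambda(T))\le\alpha a_{|E|}\le3\cdot4^k\le7^k.$$
Thus $\lambda(T)\le6D$. Each copy in $H_v$ contributes at least $p^{k-1}$ to $\lambda(\{v\})$, which gives the second claim. □

**Lemma 3.3.** *The total weight of all insertions, including those later evicted, is at most $n/(450k^2)$.*

*Proof.* Consider the potential
$$\Phi=\sum_{E\in H}\alpha^2a_{|E|}\,p^{|E|}-\sum_{T\ne\emptyset}p^{|T|}\int_0^{\lambda(T)}y(x)\,dx,$$
which is initially zero. Inserting or evicting a copy of $E$ changes the load of each nonempty $T\subseteq E$ by $p^{|E|-|T|}\le1$. Below, $\pi(E)$ is the price just before the operation.

By (2), an insertion increases the second sum by at most $\alpha p^{|E|}\pi(E)\le\alpha a_{|E|}p^{|E|}$. So it increases $\Phi$ by at least
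$$(\alpha^2-\alpha)a_{|E|}\,p^{|E|}\ge\frac{4^k}{4k}\,p^{|E|}.$$
Again by (2), an eviction decreases the second sum by at least $p^{|E|}\pi(E)/\alpha>\alpha^2a_{|E|}p^{|E|}$. So it does not decrease $\Phi$.

On the other hand, (1) and Lemma 3.2 give
$$\Phi\le3\cdot4^k\sum_{E\in H}p^{|E|}\le3\cdot4^k\sum_{v\in X}p\,\lambda(\{v\})\le18\cdot4^kDpn.$$
The total inserted weight is thus at most $72kDpn=576k^3pn\le n/(450k^2)$. □

Next we identify the queries on which a mistake forces the insertion of constant weight. Call $Q$ *productive* if there is a probability distribution on the stored sets $E$ that meet $Q$ such that
$$\Pr[U\subseteq E]\le36\,p^{|U|}\qquad\text{for every nonempty }U\text{ disjoint from }Q. \tag{4}$$
This is a version of Talagrand's notion of a spread measure [Tal10]. The distribution is used only in the analysis.

**Lemma 3.4.** *If $Q$ is productive and its label is False, then SHRINK($Q$) inserts total weight at least $1/150$.*

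*Proof.* Compare the state before the update with the state just before its cleanup. Let $\pi_0$ and $\pi_1$ be the prices in these two states. Let $\delta_U\ge0$ be the increase of $y(\lambda(U))$, and let $W$ be the inserted weight.

Take a listed set $E$ and put $F=E\setminus Q$. Then $1\le|F|<|E|$, and $E$ was not expensive. By (1),
$$\pi_0(F)\le\pi_0(E)\le\alpha^3a_{|E|}\le a_{|F|}/\alpha.$$
SHRINK stops inserting $F$ only when $F$ is not cheap, and prices do not fall before the cleanup. Hence $\pi_1(F)>a_{|F|}$, and
$$\sum_{\emptyset\ne U\subseteq F}\delta_U=\pi_1(F)-\pi_0(F)\ge\Big(1-\frac1\alpha\Big)4^k=\frac{4^k}{4k+1}.$$
Averaging over $E$ with the distribution from (4) gives
$$\frac{4^k}{4k+1}\le36\sum_{U\ne\emptyset}p^{|U|}\delta_U.$$

We bound the last sum one insertion at a time. By (2), inserting a cheap set $G$ contributes at most
$$\sum_{\emptyset\ne U\subseteq G}p^{|U|}\cdot\frac{p^{|G|-|U|}}{4k}\,y(\lambda(U))=\frac{p^{|G|}\pi(G)}{4k}\le\frac{3\cdot4^k}{4k}\,p^{|G|}.$$
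Therefore $W\ge\frac{4k}{108(4k+1)}\ge\frac1{150}$. □

It remains to connect productivity with the filters. Call a set $Q\ni v$ of size at most $k$ *likely for $v$* if a uniform random coloring of $N(v)$ passes $Q$ with probability greater than $1/2$. A set accepted by the deterministic filter is passed by every coloring, so it is likely. A likely set need not contain a critical set, but the next lemma applies to it all the same.

**Lemma 3.5.** *If $Q$ is likely for some $v\in Q$, then $Q$ is productive.*

*Proof.* Fix the colors of $Q\cap N(v)$ so that the remaining random colors still pass $Q$ with probability greater than $1/2$. Let
$$Y=\{u\in N(v)\setminus Q:\ h(u)\in h(Q\cap N(v))\}.$$
Variables belong to $Y$ independently, each with probability at most $k/K\le p/k$.

We generate a stored set $E$ as follows. Draw $h$ conditioned on passing $Q$, and choose a critical set $S\ni v$ that witnesses this. Then $S\setminus Q\subseteq Y$. Choose a stored copy $E\supseteq S$ with probability $p^{|E|-|S|}/\lambda(S)$. Since $v\in E$, the set $E$ meets $Q$.

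Let $U$ be nonempty and disjoint from $Q$. If $|U|>k$, then $E$ cannot contain $U$, so assume $|U|\le k$. By Lemma 3.2, the criticality of $S$, and the inclusion $U\cap S\subseteq Y$,
$$\Pr[U\subseteq E\mid h]=p^{|U\setminus S|}\,\frac{\lambda(S\cup U)}{\lambda(S)}\le6p^{|U\setminus Y|}.$$
Removing the conditioning on passing costs a factor of at most 2. Thus
$$\Pr[U\subseteq E]\le12\,\mathbb E\big[p^{|U\setminus Y|}\big]\le12(p+p/k)^{|U|}\le12e\,p^{|U|}\le36p^{|U|}.\qquad\square$$

*Proof of Theorem 3.1.* Lemma 3.1 gives the time bounds. To count answers, consider any finite prefix of the sequence, and let the last update run to completion.

Step 1 gives $k^{O(k)}n$ $\perp$ answers by Lemma 3.1. Each $\perp$ in Step 5 either enlarges $P^-$ or causes an insertion. This proves the bound on $\perp$ answers.

Step 2 makes no mistakes. Each mistake in Step 3 adds at least $k+1$ variables to $P^-$, so there are at most $n/(k+1)$ of them. By Lemmas 3.3 and 3.4, Step 4 makes at most $n/(3k^2)$ mistakes on productive queries. By Lemma 3.5, the deterministic version makes no other mistakes.

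Call a randomized filter for $v$ *faulty* if it accepts some set that is not likely for $v$. Acceptance and likeliness depend on $Q$ only through $Q\cap N(v)$, for which there are at most $(k\Delta)^k$ possibilities. The list $H_v$ is fixed before the colorings are drawn, and it is the same whenever this filter is used. Hence, conditioned on the entire past, a new filter is faulty with probability at most $(k\Delta)^k2^{-m}$.

By Lemma 3.1 and (3), the expected number of faulty filters is at most $2^{-k^2}n/(3k^2)$. By Markov's inequality, there are at most $n/(3k^2)$ of them with probability at least $1-2^{-k^2}$. Every mistake in Step 4 on an unproductive query is caused by a faulty filter. Each filter causes at most one mistake, because its variable then enters $P^-$. The total number of mistakes is therefore at most
$$\frac n{k+1}+\frac{2n}{3k^2}\le\frac nk,$$
where we used $k\ge2$. □

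## 4 Algorithm based on Exponential Sampling

We now allow polynomial time and optimize the exponent in the number of $\perp$ answers.

**Theorem 4.1.** *Let $k\ge2$ be an integer, let $0<\theta\le k$, and put $\tau=e^{-k-\theta}\theta^k/k!$. With probability at least $1-1/n$, Algorithm 2 makes at most $(n+\theta r)/k$ mistakes and gives at most $n+4\theta r/\tau$ $\perp$ answers. Its time per query is polynomial in $n$ and $1/\tau$.*

**Corollary 4.1.** *Fix $0\le c<1$ and $\varepsilon>0$.*

(a) *If $r\le n/k^c$, then $n/k$ mistakes and $k^{(1-c+o(1))k}n$ $\perp$ answers are achievable in time $\mathrm{poly}(n,k^k)$ per query. Here $o(1)$ tends to zero as $k\to\infty$.*

(b) *If $r\le n/\ln n$, then $O(n/\log n)$ mistakes and $O(n^{1+\varepsilon})$ $\perp$ answers are achievable in polynomial time.*

*Proof.* For (a), apply the theorem with $\theta=k^c/\ln k$ and with $k'=\lceil k(1+1/\ln k)\rceil$ in place of $k$. Then $\theta r\le n/\ln k$, and
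$$\ln(1/\tau)\le k'+\theta+k'\ln(k'/\theta)=(1-c+o(1))k\ln k.$$
For (b), take $\theta=k=\lfloor(\varepsilon/2)\ln n\rfloor$. Then $\theta r=O(n)$ and $1/\tau\le e^{2k}\le n^\varepsilon$. □

For $c=0$, part (a) can also be obtained by retuning the polytope algorithm of [DZ13]. The contribution of this section is the dependence on $r$.

The algorithm keeps $P^-$ and a list $H$ of True sets. Let $z_v$, for $v\in X$, be independent exponential random variables of rate $\theta$, and write $z(S)=\sum_{v\in S}z_v$. Let $\mathcal K$ be the event that $z(E\setminus P^-)\ge1$ for every $E\in H$. Define
$$g(Q)=\Pr[z(Q)<1\mid\mathcal K].$$
Initially, and whenever $H$ or $P^-$ changes, we draw a fresh sample of points from the distribution of $z$ given $\mathcal K$. Let $\hat g(Q)$ be the fraction of these points with $z(Q)<1$.

> **Algorithm 2** (answering a query $Q$)
>
> 1. Replace $Q$ by $Q\setminus P^-$. If $Q$ is empty, return False.
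> 2. If $|Q|>k$ or $\hat g(Q)\le\tau/2$, return True.
> 3. Otherwise return $\perp$. If the label is then True, add $Q$ to $H$.
>
> After a False label, add the variables of $Q$ to $P^-$.

Call a sample *accurate* if, for all $Q$ of size at most $k$, we have $g(Q)<\tau$ when $\hat g(Q)\le\tau/2$, and $g(Q)>\tau/4$ otherwise.

**Lemma 4.1.** *As long as all samples are accurate, the bounds of Theorem 4.1 on mistakes and $\perp$ answers hold.*

*Proof.* The probability $\Pr[\mathcal K]$ starts at 1 and never increases. It is always at least $e^{-\theta r}$, because $\mathcal K$ holds whenever $z_v\ge1$ for all $v\in R$.

A $\perp$ with label True multiplies $\Pr[\mathcal K]$ by $1-g(Q)\le e^{-\tau/4}$. This happens at most $4\theta r/\tau$ times. A $\perp$ with label False enlarges $P^-$, which happens at most $n$ times.

There are at most $n/k$ mistakes with $|Q|>k$. Consider a mistake with $|Q|\le k$, and let $\mathcal K'$ be the event after $Q$ is added to $P^-$. This event implies $\mathcal K$ and is independent of the coordinates in $Q$. So
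$$\tau\Pr[\mathcal K]\ge\Pr[\mathcal K\text{ and }z(Q)<1]\ge\Pr[\mathcal K']\,\Pr[z(Q)<1].$$
The last factor is the probability that a Poisson variable of mean $\theta$ is at least $|Q|$. This is at least $e^{-\theta}\theta^k/k!=e^k\tau$. Hence $\Pr[\mathcal K']\le e^{-k}\Pr[\mathcal K]$, and there are at most $\theta r/k$ such mistakes. □

*Proof of Theorem 4.1.* By Lemma 4.1, at most $J=1+n+4\theta n/\tau$ samples are drawn up to and including the first inaccurate one. By Chernoff bounds and a union bound over the sets $Q$, a sample of $O(\tau^{-1}(k\log n+\log J))$ points is inaccurate with probability at most $1/(2nJ)$.

To draw the points, we use the following result of Lovász and Vempala [LV06]. Suppose that a convex body in $\mathbb R^n$ has a membership oracle, contains a known unit cube, and lies in $[0,M]^n$. Then the density proportional to $e^{-w\cdot z}$ on the body can be sampled, within total variation distance $\zeta$, in time polynomial in $n$, $M$, $\|w\|$, and $1/\zeta$.

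Apply this to $\mathcal K\cap[0,M]^n$, which contains $[1,2]^n$, with $M=2+n+\theta^{-1}\ln(n/\zeta)$. The truncation discards conditional probability at most $ne^{-\theta M}/e^{-\theta n}\le\zeta$. Each of $k$, $\theta$, and $1/\theta$ is at most $1/\tau$. A value of $\zeta$ that is inverse polynomial in $n$ and $1/\tau$ therefore gives polynomial time and a total sampling error of at most $1/(2n)$. □

## 5 Hardness Result

The majority algorithm needs only $O(2^kn)$ $\perp$ answers, so a lower bound matching Corollary 4.1(a) must use the running time. We base ours on planted satisfiability.

A *clause* is an ordered tuple of $t$ literals on distinct unknowns, out of $N$ Boolean unknowns. Let $\nu$ be a nonuniform distribution on $\{0,1\}^t$. Its *complexity* is the least $\kappa$ such that some $\kappa$ coordinates are not jointly uniform. A *planted clause*, for an assignment $\sigma$ and a noise rate $\eta$, is drawn as follows. With probability $\eta$, it is a uniform clause. Otherwise its unknowns are chosen uniformly, and its signs are chosen so that the vector of its truth values under $\sigma$ is a sample from $\nu$.

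**Conjecture 5.1** (Feldman, Perkins, and Vempala [FPV15, Conjecture 1.5]). *Fix $t$, a distribution $\nu$ of complexity $\kappa$, and $\eta\in(0,1)$. Suppose that a randomized polynomial-time algorithm decides, with success probability at least $2/3$, whether it is given independent uniform clauses or independent planted clauses for some unknown $\sigma$. Then it needs $\tilde\Omega(N^{\kappa/2})$ clauses.*

**Theorem 5.1.** *Assume Conjecture 5.1, and fix $0\le c<1$ and $\xi>0$. For every sufficiently large constant $k$, no polynomial-time learner has the following guarantee for all large $n$: on every sequence consistent with a target with $r\le n/k^c$, with probability at least $2/3$, it makes at most $n/k$ mistakes and gives at most $k^{(1-c-\xi)k}n$ $\perp$ answers.*

Choose a small $\gamma>0$ such that $a=1-c-2\gamma$ is positive and $a(1-5\gamma)>\max(0,1-c-\xi)$. Define the constants
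$$j=\lfloor(1-4\gamma)k\rfloor,\qquad L=\lceil k^a\rceil,\qquad B=\lceil k^{a(1-5\gamma)k}\rceil,\qquad \eta=\frac1{k^{10}B},$$
$$d=\lceil(1-\gamma)\lg k\rceil,\qquad q=2^d,\qquad \ell=d^2q,\qquad t=d\ell.$$
Note that $L\le k$, $q\ge k^{1-\gamma}$, and $\ell=o(k)$. Also put
$$n=N^{d+1},\qquad T=k^3Bn,\qquad F=\lfloor n/(Lj)\rfloor,\qquad \Lambda=\lfloor(1-2\gamma)L\rfloor.$$
Throughout, $k$ is sufficiently large, and $N$ is sufficiently large in terms of $k$.

Suppose that a learner has the guarantee in the theorem. We modify it so that it runs in polynomial time on all inputs, and always answers True once it has given $3Bn$ other answers. Our sequences contain fewer than $n$ False labels, so this does not affect the runs on which the guarantee is met.

We first choose the distribution $\nu$.

**Lemma 5.1.** *View $\{0,1\}^t$ as $\ell$ words of $d$ bits. There is a distribution $\nu$ of complexity at least $d^2$ under which some word is always all ones.*

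*Proof.* Split the words into $d^2$ groups of $q$ words. A uniform group has no all-ones word with probability $\beta=(1-1/q)^q\le1/2$. Let $\chi_i=1$ if group $i$ has no such word, and let $\chi_i=-\beta/(1-\beta)$ otherwise. Under the uniform distribution, the $\chi_i$ are independent, have mean zero, and lie in $[-1,1]$.

Let $\nu$ have density $1-\prod_i\chi_i$ relative to the uniform distribution. This density vanishes when no word is all ones. Any set of fewer than $d^2$ coordinates misses some group, and averaging over that group shows that these coordinates are uniform. □

**Ideal phases.** A phase uses a set $V$ of available variables and a set $Z$, initially empty. Repeat the following up to $T$ times, stopping after the $F$th mark:

1. Draw a uniform tuple from $(V\setminus Z)^j$. Its entries form the next query.
2. Independently, *mark* the tuple with probability $2F/T$. If it is marked, add its entries to $Z$.

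Thus the marked tuples are pairwise disjoint, and $|Z|\le n/L$. A marked tuple is *spoiled* if adding it causes an earlier unmarked tuple of the phase to be contained in $Z$ for the first time. Marked tuples that are not spoiled get the label False. All other tuples get the label True. We will maintain $|V\setminus Z|\ge\gamma n$ at all times.

With $Z$ at its final value, choose $Y\subseteq V\setminus Z$ of size divisible by $(2N)^d$, omitting fewer than $(2N)^d=o(n)$ variables. Give each variable in $Y$ a *name*, which is a $d$-tuple of literals, using all $(2N)^d$ names equally often. These choices depend only on $V$ and $Z$.

An unmarked tuple is *usable* if it has at least $\ell$ entries in $Y$, and the names of the first $\ell$ such entries involve $t$ distinct unknowns. These names then form a clause.

**Lemma 5.2.** *The expected number of unusable unmarked tuples in an ideal phase is at most $n/k^7$. From any initial state, the learner makes at least $(1-\gamma)F$ mistakes in the phase with probability at least $1-1/k^2$.*

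*Proof.* Condition on the marks and the marked tuples. The entries of the unmarked tuples are then independent, and each lies outside $Y$ with probability at most $2/(\gamma L)$. An unmarked tuple is therefore unusable with probability at most
$$2^j\Big(\frac2{\gamma L}\Big)^{j-\ell}+\frac{t^2}N=k^{-(a(1-4\gamma)-o(1))k}+\frac{t^2}N\le\eta.$$
Since $\eta T=n/k^7$, the first claim follows.

For the second claim, we drop the conditioning and bound three events.

- The phase has fewer than $F$ marks with probability tending to zero as $N\to\infty$.
- Each spoiled tuple can be charged to a different unmarked tuple contained in $Z$, and such a tuple is unusable. So, except with probability $1/k^3$, there are at most $n/k^4\le\gamma F/2$ spoiled tuples.
- Labels do not depend on later steps. Hence the mark of a tuple is independent of everything the learner has seen when it answers that tuple. The expected number of marked tuples that receive an answer other than True is thus at most $(2F/T)\cdot3Bn=6F/k^3$. This number exceeds $\gamma F/2$ with probability at most $12/(\gamma k^3)$.

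These probabilities sum to at most $1/k^2$. Outside the three events, at least $(1-\gamma)F$ False queries are answered True. □

**Real phases.** Generate an ideal phase. In each usable tuple, replace the first $\ell$ entries in $Y$ as follows: draw a clause, split it into $\ell$ names, and choose a uniform variable with each name. Keep all labels.

If the clauses are uniform, this replacement preserves the distribution of the ideal phase. Indeed, conditioned on everything else and on usability, the replaced names form independent uniform clauses, and each entry is uniform given its name. The labels depend only on the marks and on tuples contained in $Z$, which are unchanged.

A *real phase* instead uses planted clauses, with distribution $\nu$, noise rate $\eta$, and a fresh uniform $\sigma$. Let $U$ be the set of variables in $Y$ whose names consist of true literals, so $|U|=|Y|/q$. By Lemma 5.1, a usable tuple misses $U$ with probability at most $\eta$.

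Call an unmarked tuple *exceptional* if it is unusable or misses $U$. The expected number of exceptional tuples is at most $2n/k^7$. If there are more than $n/k^4$ of them, the adversary stops without presenting the phase. This happens with probability at most $2/k^3$. Otherwise the adversary presents the phase and makes the following variables relevant:

- all variables in $U$;
- all entries of spoiled tuples;
- one entry outside $Z$ from each exceptional tuple that has such an entry.

It then removes these variables and $Z$ from $V$. Starting from $V=X$, it runs up to $\Lambda$ real phases.

**Lemma 5.3.** *The presented sequence is consistent with a target with $r\le n/k^c$, and $|V\setminus Z|\ge\gamma n$ throughout.*

*Proof.* A False tuple lies in $Z$ and is disjoint from the spoiled tuples, so it contains no relevant variable of its own phase. The removals from $V$ ensure that it contains no relevant variable of another phase.

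A spoiled tuple consists of relevant variables. An unmarked tuple with an entry outside $Z$ either meets $U$ or has one of its entries made relevant. An unmarked tuple contained in the final $Z$ was disjoint from $Z$ when it was drawn. The marked tuple that completed it is therefore spoiled and meets it. So all labels are correct.

Each phase creates at most $n/q+(j+1)n/k^4\le2n/q$ relevant variables. The total is at most
$$2Ln/q\le4k^{-c-\gamma}n\le\min(k^{-c},\gamma)\,n.$$
The sets $Z$ of all phases together contain at most $\Lambda n/L\le(1-2\gamma)n$ variables. At least $\gamma n$ variables therefore remain. □

*Proof of Theorem 5.1.* Call a phase *easy* if the learner makes fewer than $(1-\gamma)F$ mistakes in it. If all $\Lambda$ phases are presented and none is easy, the number of mistakes is at least
$$\Lambda(1-\gamma)F\ge(1-3\gamma)\,n/j>n/k.$$
The sequence does not depend on the learner's answers. By Lemma 5.3, the learner meets its guarantee with probability at least $2/3$. The adversary stops early with probability at most $2/k^2$. So some phase is easy with probability at least $1/2$.

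Now we test an unknown source of clauses. Choose a uniformly random subset of the unknowns, and flip their signs in all clauses drawn from the source. This preserves uniform clauses, and it turns any planted assignment into a uniform one. Choose $i$ uniformly from $\{1,\dots,\Lambda\}$, and simulate the learner on $i-1$ real phases that we generate ourselves. Reject if the adversary stops early. Otherwise build phase $i$ using clauses from the source, present it, and accept if it is easy. The queries and labels of this last phase can be produced without knowing $\sigma$.

For a planted source, the test accepts with probability at least $1/(2\Lambda)\ge1/(2k)$. For a uniform source, phase $i$ is ideal, so the test accepts with probability at most $1/k^2$ by Lemma 5.2. Since $k$ is constant, a constant number of independent repetitions distinguishes the two cases with probability at least $2/3$.

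This procedure runs in polynomial time and uses $O(T)=O(N^{d+1})$ clauses. Conjecture 5.1 requires $\tilde\Omega(N^{d^2/2})$ clauses, a contradiction. □

The same proof works if the bound in Conjecture 5.1 is weakened to $N^{b\kappa}$ for any absolute constant $b>0$.

## 6 Future Directions

- **One algorithm for both goals.** Algorithm 1 loses a constant factor in the exponent of the $\perp$ bound, while Algorithm 2 needs time polynomial in $n$. Are $k^{(1+o(1))k}n$ $\perp$ answers achievable with $O(|Q|)+k^{O(1)}$ time per query?
- **Derandomization.** Is there a deterministic filter with construction time $k^{O(k)}$ and evaluation time $k^{O(1)}$?
- **The exact exponent for growing $k$.** Theorem 5.1 treats constant $k$, because Conjecture 5.1 fixes the clause length and the noise rate. It would be interesting to establish the coefficient $1-c$ for $k$ up to $\log n/\log\log n$.

## A More Related Work

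Zhang and Chaudhuri [ZC16] characterize the optimal number of $\perp$ answers for a given mistake budget by an extension of the Littlestone dimension, without restricting the running time. A more recent line of work [GHMS23, BEG+26] studies abstention when adversarial inputs are injected into a random stream. There, abstaining on an injected input is free, whereas our model charges for every $\perp$.

The irrelevant variables form an independent set in the hypergraph of True queries. This links the critical subsets of [DZ13] to the container method [BMS15, ST15]. The closest analogue of SHRINK is the step in [CS24] that removes a set known to lie in the independent set from the edges containing it. A container algorithm is given the whole hypergraph and chooses which sets to test. Our learner sees edges online and cannot test sets of its choice.

Deriving hardness of learning from random constraint satisfaction follows the approach of [DLS14, DV21]. Those papers rule out efficient PAC learning of richer classes, such as DNF formulas. Theorem 5.1 uses the approach to locate the best efficient trade-off for a class that is easy to learn.
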